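# A low-degree barrier for response prediction in multilayer networks on unknown curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider networks on $n$ common nodes from the *common subspace independent edge* model with sparsity $\rho$, whose scaled score matrices lie on an unknown curve. A few networks carry responses that are linear in arc length, and $N$ unlabeled networks cover the curve. Acharyya et al. showed that the prediction based on the true arc lengths can be approximated consistently. We ask how well it can be approximated efficiently. The error is the worst case over regular curves with $\nu\ge2$ bounded derivatives, with a fixed rank bound and no eigenvalue condition.

Put $T=Nn\rho$ and ignore logarithmic factors. When $T\gg\sqrt N$, we give a polynomial-time algorithm with error
$$(n^2\rho)^{-1/2}+N^{-\nu}+T^{-4(\nu-1)/(4\nu+1)}.$$
We prove that no polynomial of polylogarithmic degree in the edges does better, and that none is uniformly consistent when $T\ll\sqrt N$. For $\rho=1$, rank bound at least three and $N$ a power of $n$, no polynomial-time algorithm improves the exponent of $T$ unless the tensor PCA conjecture fails. Exhaustive search replaces the last term by $T^{-(\nu-1)/\nu}$. For curves of bounded curvature, the two exponents are $4/9$ and $1/2$.

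## 1 Introduction

Collections of networks on the same nodes are common in neuroscience and the social sciences. The common subspace independent edge (COSIE) model [4] describes such a collection by one shared subspace and a small score matrix for each network. Acharyya, Arroyo, Clayton, Zlatic, Park and Priebe [2] assume that the scaled score matrices lie on an unknown curve, and that a response is linear in arc length along it. They estimate the score matrices spectrally, apply isomap [20], and fit a line. They show that along suitable sequences of sample sizes, the result approaches the *oracle prediction*, which uses the true arc lengths. Their theorem has no rate, and it assumes superlogarithmic degrees and an eigenvalue condition on the score matrices.

Two lines of work bear on how far this can be improved. The first concerns geodesic distances. From $N$ noiseless points on a $C^\nu$ curve, they can be estimated at the rate $N^{-\nu}$ up to logarithms; see [1, 3] for upper and lower bounds. The second concerns the common subspace. In a two-block multilayer model, Lei, Zhang and Zhu [14] showed that recovering the communities requires $Nn\rho\gg1$, while low-degree methods require $\sqrt Nn\rho\gg1$. The spectral method of Lei and Lin [13] reaches the latter threshold. Agterberg [5] obtained the analogous thresholds for common subspaces under Gaussian noise. He also showed that above the computational threshold, with bounded condition number, an efficient estimator attains the minimax rate.

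Here we show that for response prediction, computational constraints also change the *rate*, even when every network is dense. We drop the degree and eigenvalue conditions of [2]. We prove a lower bound for low-degree predictors and match it, up to logarithms, with a polynomial-time algorithm. In the dense case we extend the bound to all polynomial-time predictors, assuming that tensor PCA is hard. For example, take $n$ dense networks on a curve of bounded curvature. Up to logarithms, the best possible error is $n^{-1}$, while our algorithm and our low-degree bound both give $n^{-8/9}$.

The cause is that arc length is sensitive to very weak directions. A ripple of wavelength $h$ and height $h^\nu$ lengthens the curve by about $h^{2\nu-2}$. Let the ripple point along an unknown community structure, and write $T=Nn\rho$. The ripple becomes detectable when $Th^{2\nu}\approx1$. An efficient method can average the networks within each of its $1/h$ bumps. It does not know the signs of the bumps, however, and so it needs $Th^{2\nu}\approx h^{-1/2}$. Solving these two relations gives the two exponents.

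Bumps with random signs are classical, and the same exponent $4/9$ arises in the estimation of $\int(f')^2$ by Bickel and Ritov [7]. There it is a statistical limit, whereas here it is a computational one. Our low-degree calculation extends that of [14] to groups of layers with unequal amplitudes. Averaging neighbouring layers is standard when their order is known [17]. Our algorithm must learn the order from the same edges that it then averages, and it has no eigengap to rely on.

*Section 2* collects definitions and a cited inequality. *Section 3* presents the model and the algorithms, and *Section 4* states the results. *Section 5* discusses their scope. All proofs are in the *Appendix*.

## 2 Important definitions and results

### 2.1 COSIE graphs and localization graphs

**Definition 1** ([4, 2]). Let $V\in\mathbb R^{n\times d}$ have orthonormal columns, let the $R^{(k)}\in\mathbb R^{d\times d}$ be symmetric, and put $P^{(k)}=\rho VR^{(k)}V^T$. Symmetric adjacency matrices $A^{(k)}$ with zero diagonal follow the *COSIE model* if the variables $A^{(k)}_{ij}\sim\mathrm{Bernoulli}(P^{(k)}_{ij})$, $i<j$, are all independent.

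**Definition 2.** The *localization graph* of radius $\lambda$ on a finite set of points joins two points whenever their distance is less than $\lambda$. The length of the edge is that distance.

### 2.2 Low-degree polynomials and tensor PCA

**Definition 3.** A predictor has *degree at most $D$* if it is a polynomial of degree at most $D$ in the adjacency entries. Its coefficients may depend arbitrarily on the responses and on independent randomness.

Polynomials of polylogarithmic degree are a standard proxy for efficient algorithms [11, 12, 19]. Because the entries are binary, every predictor has some finite degree.

The following conjecture concerns the model of [18]; see [8, 12] for evidence. We use it only in *Theorem 3*. As usual, algorithms may perform arithmetic on real numbers and sample Gaussian variables.

**Conjecture 1** (tensor PCA). Fix $p\ge3$ and $\delta_0>0$. Let $v$ be uniform on $\{\pm1\}^q$, and let $Z\in(\mathbb R^q)^{\otimes p}$ have independent standard normal entries. No randomized polynomial-time test distinguishes $Z$ from $q^{-p/4-\delta_0}v^{\otimes p}+Z$ with both error probabilities tending to zero.

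### 2.3 Matrix concentration

**Theorem 1** (matrix Bernstein inequality [21]). *Let $W_k$ be independent centered $n\times n$ random matrices with $\|W_k\|\le B$. Suppose that $\|\sum_k\mathbb EW_kW_k^T\|$ and $\|\sum_k\mathbb EW_k^TW_k\|$ are at most $v$. Then for $z>0$,*
$$\mathbb P\Big(\Big\|\sum_kW_k\Big\|\ge z\Big)\le2n\exp\Big(-\frac{z^2}{2v+2Bz/3}\Big).$$

## 3 Model and Methodology

Fix integers $d,s,\nu\ge2$ and a number $K\ge K_0(\nu)$, where $K_0(\nu)$ is a sufficiently large constant. Let $n>d$ be even, $N\ge16$ and $\rho\in(0,1]$. These quantities are known. Constants $c,C>0$ depend only on $(d,s,\nu,K)$.

We observe $s+1+N$ COSIE networks with $R^{(k)}=n\psi(t_k)$. The matrix $V$, the curve $\psi$ of symmetric matrices and the *positions* $t_k\in[0,L]$ are unknown. The first $s$ networks are *labeled*, network $s+1$ is the *target*, and the other $N$ are *auxiliary*. We write $\Psi(t)=V\psi(t)V^T$, so that $P^{(k)}=n\rho\Psi(t_k)$.

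**Assumption 1.** For every $t$, the entries of $n\Psi(t)$ lie in $[0,1]$.

Thus all edge probabilities are at most $\rho$. The score matrices may be singular.

**Assumption 2.** The curve $\psi$ is $C^\nu$, with $\|\psi'\|_F=1$ and $\|\psi^{(j)}\|_F\le K$ for $2\le j\le\nu$. Moreover, $\|\psi(t)-\psi(t')\|_F\ge|t-t'|/K$ for all $t,t'$.

For $\nu=2$, this is a quantitative form of the curvature and branch separation conditions used in [2].

**Assumption 3.** Every closed subinterval of $[0,L]$ of length $K/N$ contains an auxiliary position. The labeled positions have range at least $1/K$.

Together, the assumptions give $1/K\le L\le2K$.

The responses are $y_k=\alpha+\beta t_k+\epsilon_k$ for $k\le s$, where $|\alpha|,|\beta|\le1$. The errors are independent $N(0,\sigma_\epsilon^2)$ variables, independent of the networks, with $\sigma_\epsilon\le1$ fixed. For $z\in\mathbb R^{s+1}$, with $\bar z=s^{-1}\sum_{j\le s}z_j$, define the least squares weights
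$$w_k(z)=\frac1s+\frac{(z_{s+1}-\bar z)(z_k-\bar z)}{\sum_{j\le s}(z_j-\bar z)^2}.$$
The oracle prediction is $\hat y=\sum_{k\le s}w_k(t_1,\dots,t_{s+1})y_k$. Its weights are bounded by $w_{\max}=1+8K^4$. The *risk* of a predictor $\tilde y$ is
$$\mathcal R(\tilde y)=\sup\big(\mathbb E|\tilde y-\hat y|^2\big)^{1/2},$$
where the supremum runs over all models satisfying the assumptions. Throughout,
$$\eta=(n^2\rho)^{-1/2},\qquad T=Nn\rho,\qquad \ell=\log(nN),\qquad \kappa=\frac{4(\nu-1)}{4\nu+1},\qquad\kappa_0=\frac{\nu-1}{\nu}.$$

Our method first assigns each auxiliary network, independently and uniformly, to one of four folds $F_1,\dots,F_4$. For $U\in\mathbb R^{n\times d}$ with orthonormal columns, the *feature* of a network is the $d\times d$ matrix
$$q_U(A)_{ab}=\frac1{n\rho}\sum_{i\ne j}A_{ij}U_{ia}U_{jb}\,\mathbf 1\{|U_{ia}U_{jb}|\le\sqrt\rho\}.$$
This is a truncated estimate of the scaled score matrix. The first algorithm estimates the subspace.

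**Algorithm 1** (PooledSubspace).

1. Let $W_k$ be $(A^{(k)})^2$ with its diagonal set to zero. Let $U_0$ consist of eigenvectors for the $d$ largest eigenvalues of $\sum_{k\in F_1}W_k$.
2. Set $h=C_1(\eta^{1/\nu}+\ell/N+T^{-2/(4\nu+1)})$, and compute $q_k=q_{U_0}(A^{(k)})$ for $k\in F_2\cup F_3$.
3. Choose a maximal subset $\{o_1,\dots,o_M\}$ of $\{q_k:k\in F_2\}$ with pairwise distances at least $h$. Call its elements *landmarks*.
4. Independently send each $k\in F_3$ to a landmark $b$, with probability $\pi_b(q_k)\propto\exp(-\|q_k-o_b\|/h)$.
5. Split the networks sent to $b$ into two equal halves by index, dropping one if necessary. Let $X_b$ and $X'_b$ be the averages of $A^{(k)}/(n\rho)$ over the two halves.
6. Return eigenvectors $U_1$ for the $d$ largest eigenvalues of $\hat G=\frac1{2M}\sum_b(X_bX_b'+X'_bX_b)$.

**Remark 1.** Step 1 is the estimator of [13]. Step 4 is the exponential mechanism [16]. As in adaptive data analysis [10], its randomness limits the bias caused by using the same edges twice.

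The second algorithm turns a subspace into a prediction. It runs isomap after filling the gaps by local polynomial interpolation, in the spirit of [1].

**Algorithm 2** (CurvePredict$(U)$).

1. Compute $q_k=q_U(A^{(k)})$ for $k\in F_4\cup[s+1]$, and set $g=C_2\ell(\eta+1/N)$.
2. For each such $k$, let $\mathcal B_k$ be the set of these features within distance $C_3g$ of $q_k$. Let $e_k$ be the unit vector from $q_k$ towards the farthest of them. Call $\langle q,e_k\rangle$ the *abscissa* of $q$.
3. Choose $\nu$ points of $\mathcal B_k$ whose abscissae are at least $g$ apart. Interpolate them by a polynomial of degree at most $\nu-1$ in the abscissa. Add to the point set its values on a grid of mesh $\eta$ spanning the abscissae of $\mathcal B_k$.
4. On the enlarged set, form the localization graph of radius $\lambda=C_4(\ell\eta+g^\nu)^{1/2}$. Compute the shortest path distances $\hat\Delta_{jk}$ for $j,k\in[s+1]$.
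5. Choose a pair $(a,b)$ maximizing $\hat\Delta_{ab}$, and set $\hat z_k=\hat\Delta_{ak}$.
6. Return $\tilde y=\sum_{k\le s}\tilde w_ky_k$, where $\tilde w_k$ is $w_k(\hat z)$ clipped to $[-w_{\max},w_{\max}]$.

The constants $C_1,\dots,C_4$ are fixed in the proofs. If any step cannot be carried out, we return $0$. Both algorithms run in time polynomial in $nN$.

## 4 Theoretical results

We begin with the lower bounds. They rest on a condition under which low-degree polynomials cannot see a community structure whose sign changes from one group of layers to another.

**Proposition 1.** *Let $x_k\in[1/4,3/4]$ and $|a_k|\le1/4$. Partition the networks into groups, write $b(k)$ for the group of $k$, and put $\Lambda_b=\sum_{b(k)=b}a_k^2$. Under $\mathbb P_0$, network $k$ has all edge probabilities equal to $\rho x_k$. Under $\mathbb P_1$, they are $\rho(x_k+\xi_{b(k)}a_ku_iu_j)$, where $u=(v,-v)$ and the $\xi_b$ and $v_1,\dots,v_{n/2}$ are independent fair signs. If*
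$$n\rho\,\min\Big\{\sum_b\Lambda_b,\ \Big(D\sum_b\Lambda_b^2\Big)^{1/2}\Big\}\le\frac1{24},$$
*then every polynomial $f$ of degree at most $D$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le(\operatorname{Var}_0f)^{1/2}.\tag{1}$$

We use this to compare a straight segment with a rippled segment, and then with a hairpin whose two branches differ only in the hidden direction.

**Theorem 2.** *For every $D\ge1$, every predictor of degree at most $D$ satisfies*
$$\mathcal R(\tilde y)\ge c\min\big\{1,\ \eta+N^{-\nu}+T^{-\kappa_0}+(T\sqrt D)^{-\kappa}\big\}.$$
*If $T\sqrt D\le c\sqrt N$, then $\mathcal R(\tilde y)\ge c$.*

The first three terms do not involve $D$, so they bound the risk of every predictor. For dense networks, the exponent in the last term also follows from a reduction.

**Theorem 3.** *Assume Conjecture 1. Let $d\ge3$, $\rho=1$ and $N=\lceil n^\vartheta\rceil$ for a fixed $\vartheta>0$. For every $\delta>0$, no randomized polynomial-time predictor satisfies $\mathcal R(\tilde y)\le T^{-\kappa-\delta}$ for all large even $n$.*

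We now turn to upper bounds. The subspace itself need not be estimable. What matters is how much of the velocity of the curve an estimate $U$ misses, which we measure by
$$e(U)=\sup_{\|x\|=1,\ U^Tx=0}\int_0^L\|\Psi'(t)x\|^2\,dt.$$
Below, *with high probability* means with probability at least $1-C(nN)^{-10}$.

**Proposition 2.** *There is $c_0>0$ with the following property. Suppose that $\ell(\eta+1/N)\le c_0$, and that $U$ is computed from the first three folds. With high probability, either $e(U)>c_0$ or the weights of Algorithm 2 satisfy*
$$\max_{k\le s}|\tilde w_k-w_k(t_1,\dots,t_{s+1})|\le C\big(e(U)+\ell^\nu(\eta+N^{-\nu})\big).$$

**Proposition 3.** *If $T\ge C\ell^{3/2}\sqrt N$ and $\ell h\le c$, then with high probability the output of Algorithm 1 satisfies $e(U_1)\le C(\ell h)^{2\nu-2}$.*

These two propositions give an efficient predictor that meets *Theorem 2* up to logarithms. Replacing *Algorithm 1* by exhaustive search gives a better exponent.

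**Theorem 4.** *(a) If $T\ge C\ell^{3/2}\sqrt N$, then Algorithm 1 followed by Algorithm 2 has*
$$\mathcal R(\tilde y)\le C\ell^{4\nu}\big(\eta+N^{-\nu}+T^{-\kappa}\big).$$
*(b) For all $T$, there is a predictor, not required to be efficient, with*
$$\mathcal R(\tilde y)\le C\ell^{4\nu}\big(\eta+N^{-\nu}+T^{-\kappa_0}\big).$$

The comparison is simplest when there are about as many networks as nodes, as in the connectome data of [2].

**Corollary 1.** *Let $\nu=2$, $N=n$ and $\rho=n^{-b}$ with $0\le b<2$ fixed, and let $n\to\infty$.*

1. *The smallest risk of any predictor is $T^{-1/2+o(1)}$. Attaining it requires degree at least $T^{1/4-o(1)}$.*
2. *If $b<3/2$, risk $T^{-4/9+o(1)}$ is attained in polynomial time, and every predictor of degree $n^{o(1)}$ has risk at least $T^{-4/9-o(1)}$.*
3. *If $b>3/2$, every predictor of degree $n^{o(1)}$ has risk bounded away from zero.*

**Remark 2.** The models used for *Theorem 2* are balanced two-block stochastic blockmodels, the family simulated in [2]. The segment and its small ripples have a second eigenvalue at or near zero, and the ripples vary with $(n,N,\rho)$. Our results therefore limit what can be achieved once the eigenvalue condition of [2] is removed. We claim no computational gap for a fixed, well-conditioned curve of known rank.

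## 5 Discussion

Efficient response prediction needs neither an eigenvalue condition nor growing degrees. The expected degree of each network may even tend to zero, almost as fast as $N^{-1/2}$. In this generality, however, weak directions contribute length that exhaustive search can measure and low-degree polynomials cannot.

*Theorem 2* is unconditional, but its computational term concerns polynomials. We have not shown that our algorithm is itself a low-degree polynomial. *Theorem 3* covers all polynomial-time algorithms, but it is conditional and treats only dense networks. A reduction for sparse networks would be of interest. It is also open whether time $(nN)^{O(D)}$ suffices to attain the bound of *Theorem 2* for intermediate $D$. We have not optimized the logarithms or the constants, and the algorithms have not been tested numerically.

## 6 Appendix

### 6.1 Notations

We write $[m]=\{1,\dots,m\}$. For $n\times n$ matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Features are treated as vectors in $\mathbb R^{d^2}$ with the Euclidean norm. The projected curve is $\gamma_U(t)=U^T\Psi(t)U$. Constants may change from line to line.

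By enlarging constants, each tail bound below can be made to fail with probability at most $(nN)^{-20}$. This allows all the union bounds that we take. We often use $\eta\ge1/n$.

### 6.2 Proofs of the lower bounds

**Lemma 1.** *Let $\mathbb P_0$ be the law of the networks in one model, and let $\mathbb P_1$ be a mixture of such laws. Suppose that all these models have $\alpha=0$, $\beta=1$ and the same labeled positions. Suppose that the components of $\mathbb P_1$ share one target position, at distance $\Delta$ from the target position under $\mathbb P_0$. If (1) holds in degree $D$, then every predictor of degree at most $D$ has risk at least $\Delta/3$.*

**Proof.** The responses have the same law in all the models and are independent of the networks. Condition on them and on the predictor's randomness. The two oracle predictions then differ by $|\hat\beta|\Delta$, where $\hat\beta$ is the fitted slope. Let $R_0$ and $R_1$ be the conditional root mean squared errors. By (1),
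$$|\hat\beta|\Delta\le R_0+|\mathbb E_1\tilde y-\mathbb E_0\tilde y|+R_1\le2R_0+R_1.$$
Take expectations, and use $\mathbb E|\hat\beta|\ge1$ and $\mathbb ER_i\le\mathcal R(\tilde y)$. ∎

**Proof of Proposition 1.** For sets $S$ of triples $(k,i,i')$ with $i<i'$, the functions
$$\chi_S=\prod_{(k,i,i')\in S}\frac{A^{(k)}_{ii'}-\rho x_k}{\sqrt{\rho x_k(1-\rho x_k)}}$$
form an orthonormal basis under $\mathbb P_0$. Those with $|S|\le D$ span the polynomials of degree at most $D$. By Cauchy–Schwarz, it suffices to prove $\sum_{1\le|S|\le D}(\mathbb E_1\chi_S)^2\le1$.

We have $\mathbb E_1\chi_S=\mathbb E\prod_S\theta_k\xi_{b(k)}u_iu_{i'}$, where
$$\theta_k=\frac{\rho a_k}{\sqrt{\rho x_k(1-\rho x_k)}},\qquad\theta_k^2\le6\rho a_k^2.$$
Multiplying two independent copies gives $(\mathbb E_1\chi_S)^2=\mathbb E\prod_S\theta_k^2\xi_{b(k)}\omega_i\omega_{i'}$ with $\omega=(v,v)$. Every monomial in independent fair signs has nonnegative mean, so adding such monomials can only increase an expectation. Hence
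$$\sum_{|S|=j}(\mathbb E_1\chi_S)^2\le\frac1{j!}\,\mathbb E\Big(\sum_k\theta_k^2\xi_{b(k)}\Big)^j\ \mathbb E\Big(\frac12\Big(\sum_i\omega_i\Big)^2\Big)^j.$$
The last expectation equals $2^j\mathbb E(\sum_iv_i)^{2j}\le n^j(2j-1)!!\le(2n)^jj!$. By the triangle and Khintchine inequalities, the first is at most
$$(6\rho)^j\min\Big\{\sum_b\Lambda_b,\ \Big(j\sum_b\Lambda_b^2\Big)^{1/2}\Big\}^j.$$
For $j\le D$, the sum over $|S|=j$ is therefore at most $2^{-j}$. ∎

**Proof of Theorem 2.** For $u=(v,-v)$, the map
$$(x,a)\mapsto(x\mathbf 1\mathbf 1^T+auu^T)/n$$
is an isometry from the plane to matrices with a common two-dimensional column space. Plane curves in $[1/4,3/4]\times[-1/4,1/4]$ thus give models satisfying Assumption 1. If $d>2$, we pad the score matrices with zeros.

Suppose that $a(\cdot)$ and its first $\nu$ derivatives are bounded by $1/4$ on $[1/4,3/4]$. Then its graph, parameterized by arc length from the left, satisfies Assumption 2 with a constant depending only on $\nu$. We call the graph of $a=0$ the *segment*.

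Every curve below starts with a horizontal piece of length $1/8$, on which we place the labeled networks at equal spacing from end to end. We take $\alpha=0$ and $\beta=1$. Unless stated otherwise, the target is at $x=3/4$ and the auxiliary networks are at $x=1/4+i/(2N)$, $i\in[N]$. Assumption 3 then holds. Fix a smooth nonzero $\phi\ge0$ supported in $(0,1)$, with $|\phi^{(j)}|\le1/8$ for $0\le j\le\nu$.

*(i) Moving the target.* On the segment, move the target to the left by $\Delta=\min(1,\eta)/4$. The $\chi^2$ divergence is at most $\exp(\binom n2\frac{16}3\rho\Delta^2)-1<1$. So (1) holds in every degree, and Lemma 1 gives $\mathcal R\ge c\min(1,\eta)$.

*(ii) Bumps between the networks.* This is a standard type of construction; compare [1, 3]. Fix $u$ and a smooth function $a_0$ that vanishes on $[1/4,3/8]$, has $a_0''\ge c$ on $[1/2,5/8]$, and has $|a_0^{(j)}|\le1/8$ for $0\le j\le\nu$. Put $h=1/(2N)$. Let $\varphi$ be the sum of the bumps $h^\nu\phi((x-x_i)/h)$ over the grid cells $[x_i,x_i+h]\subset[1/2,5/8]$.

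The graphs of $a_0$ and $a_0-\varphi$ give the same law for the networks. The function $F(z)=\sqrt{1+z^2}$ is convex, so their lengths differ by at least
$$-\int F'(a_0')\varphi'=\int F''(a_0')\,a_0''\,\varphi\ge cN^{-\nu}.$$
Hence $\mathcal R\ge cN^{-\nu}$.

*(iii) Ripples.* For $h=1/(4M)$ and $\xi\in\{\pm1\}^M$, put
$$a_\xi(x)=h^\nu\sum_{b=1}^M\xi_b\,\phi\Big(\frac{x-3/8}h-b+1\Big).\tag{2}$$
Its graph is longer than the segment by an amount $\Delta\ge\frac13\int(a'_\xi)^2=ch^{2\nu-2}$, which does not depend on $\xi$. Set
$$h_*=\tfrac14\min\Big\{1,\ \max\big(T^{-1/(2\nu)},(T\sqrt D)^{-2/(4\nu+1)}\big)\Big\}.$$
If $h_*<1/N$, then (ii) already gives $\mathcal R\ge ch_*^{2\nu-2}$.

Otherwise, choose $M$ with $h\in[h_*/2,h_*]$ and group the networks by bump. Networks outside the bumps have $a_k=0$ and may join any group. Each bump contains at most $4Nh$ networks, so
$$\sum_b\Lambda_b\le Nh^{2\nu},\qquad\Big(\sum_b\Lambda_b^2\Big)^{1/2}\le2Nh^{2\nu+1/2}.$$
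The condition of Proposition 1 holds by the choice of $h_*$. Lemma 1 again gives $\mathcal R\ge ch_*^{2\nu-2}$. Together with (i) and (ii), this proves the first assertion.

*(iv) A hairpin.* Fix a smooth, simple, U-shaped curve $(x(t),a(t))$, $t\in[0,L]$, of unit speed and with the following properties:

- it equals $(1/4+t,1/8)$ for $t\le1/8$, and $|a|\le1/8$ throughout;
- $x$ increases from $1/4$ to $3/4$ on $[0,L/2]$;
- $x(L-t)=x(t)$ and $a(L-t)=-a(t)$.

Place the target at $t=L$. Form $N'=\lfloor N/2\rfloor$ pairs of auxiliary networks. Pair $i$ occupies the positions $iL/(2N')$ and $L-iL/(2N')$, in an order decided by a fair coin. Any leftover network is placed at $L/2$. Finally, multiply $a$ by an independent fair sign, and draw $u$ as in Proposition 1. This defines $\mathbb P_1$.

For $\mathbb P_0$, place every network on the segment with the same value of $x$. All these models satisfy the assumptions when $K_0$ is large. The two target positions are $0$ and $L\ge1$.

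Apply Proposition 1 with the pairs and $[s+1]$ as groups. Then $\sum_b\Lambda_b^2\le CN$, so its condition holds when $n\rho\sqrt{DN}\le c$, that is, when $T\sqrt D\le c\sqrt N$. Lemma 1 gives $\mathcal R\ge1/3$. ∎

**Proof of Theorem 3.** If $\vartheta\le2/(4\nu-1)$, then $T^{-\kappa}\le CN^{-\nu}$, and Theorem 2 suffices. Otherwise, choose positive integers $i_0,j_0$ with
$$\frac{2(1+\vartheta)}{4\nu+1}<\frac{j_0}{i_0}<\min\Big\{\vartheta,\ \frac{(1+\vartheta)(\kappa+\delta)}{2\nu-2}\Big\}.$$
Put $p=2i_0+j_0$, $n=2q^{i_0}$, $M=q^{j_0}$ and $h=1/(4M)$. The upper bounds on $j_0/i_0$ give $Nh\to\infty$ and $T^{-\kappa-\delta}=o(h^{2\nu-2})$. The lower bound gives $Nh^{2\nu+1}=o(\mu^2)$, where $\mu=q^{-p/4-\delta_0}$ and $\delta_0>0$ is small enough.

Reshape the input tensor into an $(n/2)\times(n/2)\times M$ array $Y$. Given $v$, its entries are independent $N(\mu\varsigma_{ijb},1)$. Under the null, $\varsigma=0$. Under the alternative, $\varsigma_{ijb}=u_iu_j\xi_b$, where now $u=v^{\otimes i_0}$ and $\xi=v^{\otimes j_0}$.

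Use the coordinates $x_k$ of construction (iii). The number $|a_\xi(x_k)|$ in (2) does not depend on $\xi$. Define $g_k$ by $2\Phi(\mu g_k)-1=4|a_\xi(x_k)|$, where $\Phi$ is the standard normal distribution function. The vector $g^{(b)}$ of those $g_k$ in bump $b$ has squared norm at most $CNh^{2\nu+1}/\mu^2$, which is at most $1$ for large $q$.

As in Gaussian cloning [9], for each $(i,j,b)$ independently form
$$(Y'_{ijk})_k=g^{(b)}Y_{ijb}+N\big(0,I-g^{(b)}g^{(b)T}\big).$$
Given $v$, these variables are independent $N(\mu\varsigma_{ijb}g_k,1)$. In network $k$, join nodes $i$ and $n/2+j$ with probability $x_k+\frac14\operatorname{sign}(Y'_{ijk})$. Draw all remaining edges with probability $x_k$, and simulate the responses.

Under the null, this produces exactly the segment model. Under the alternative, it produces the curve $xJ+a_\xi(x)H$, where
$$J=\frac1n\mathbf 1\mathbf 1^T,\qquad H=\frac1n\begin{pmatrix}0&uu^T\\uu^T&0\end{pmatrix}.$$
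The common column space has dimension at most three. Also $\|H\|_F^2=1/2$ and $0\le\langle H,J\rangle\le1/2$. The curve is therefore the image of the graph of $a_\xi$ under a uniformly well-conditioned linear map, and it satisfies the assumptions. Its speed is at least $1+a'_\xi\langle H,J\rangle+(a'_\xi)^2/10$. Since $\int a'_\xi=0$, it is longer than the segment by at least $ch^{2\nu-2}$.

Suppose that $\tilde y$ has risk at most $T^{-\kappa-\delta}$. Let $\hat y_0$ be the oracle prediction for the segment, which we can compute. Under the null, $|\tilde y-\hat y_0|=O_P(T^{-\kappa-\delta})$. Under the alternative,
$$|\tilde y-\hat y_0|\ge c|\hat\beta|h^{2\nu-2}-O_P(T^{-\kappa-\delta}),$$
and $\hat\beta$ has a fixed law with no atom at zero. Thresholding at the geometric mean of $h^{2\nu-2}$ and $T^{-\kappa-\delta}$ gives a test that contradicts Conjecture 1. ∎

### 6.3 Proofs of the upper bounds

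Apply Chernoff's inequality and Assumption 3 to a grid of intervals whose length is a large multiple of $\ell/N$. With high probability,
$$\text{every interval in }[0,L]\text{ of length }z\ge C\ell/N\text{ contains at least }cNz\text{ positions from each fold.}\tag{3}$$
We condition on folds with this property.

**Lemma 2.** *If $U$ is independent of $A^{(k)}$, then with high probability $\|q_U(A^{(k)})-\gamma_U(t_k)\|\le\varepsilon$, where $\varepsilon=C\ell\eta$.*

**Proof.** Fix $a,b$ and put $c_{ij}=U_{ia}U_{jb}$, so that $\sum c_{ij}^2=1$. Truncation changes $\sum P^{(k)}_{ij}c_{ij}$ by at most $\rho\sum c_{ij}^2/\sqrt\rho=\sqrt\rho$. Omitting the diagonal changes it by at most $\rho$. The truncated random sum has variance at most $2\rho$, and its independent terms are bounded by $2\sqrt\rho$. Bernstein's inequality bounds its deviation by $C\ell\sqrt\rho$. Now divide by $n\rho$. ∎

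**Lemma 3.** *Let $r\le c$, and split $[0,L]$ into intervals $I_j$ of a common length in $[r,2r]$. If $f$ is vector valued with $\|f^{(\nu)}\|\le K$, and $\tau_j\in I_j$, then*
$$r^2\sum_j|I_j|\sup_{I_j}\|f'\|^2\le C\Big(r\sum_j\|f(\tau_j)\|^2+r^{2\nu}\Big).$$
*In particular, suppose that $r\ge C\ell/N$ and that $N^{-1}\sum_{k\in F_1}\|\Psi(t_k)x\|^2\le r^{2\nu}$ for all unit $x$ with $U^Tx=0$. Then $e(U)\le Cr^{2\nu-2}$.*

**Proof.** Take $2\nu$ consecutive intervals that include $I_j$. On their union, a Taylor polynomial $p$ of degree $\nu-1$ satisfies $\|f-p\|+r\|f'-p'\|\le Cr^\nu$. Alternate intervals supply $\nu$ nodes $\tau_i$ that are at least $r$ apart. Lagrange's formula gives $r\|p'\|\le C\max_i\|p(\tau_i)\|$ on the union. Thus
$$r\sup_{I_j}\|f'\|\le C\big(\max_i\|f(\tau_i)\|+r^\nu\big).$$
Square and sum, noting that each node is used a bounded number of times.

For the second claim, take $f=\Psi x$. Let $\tau_j$ minimize $\|f\|$ among the positions of $F_1$ in $I_j$, and use (3). ∎

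**Lemma 4.** *If $e(U)\le c_0$ for a small enough $c_0$, then $\gamma_U$ has speed in $[1/2,1]$, and*
$$\|\gamma_U(t)-\gamma_U(t')\|\ge|t-t'|/(2K).$$
*Its derivatives of orders $2,\dots,\nu$ are bounded by $K$. Its arc length between $t$ and $t'$ is within $2d\,e(U)$ of $|t-t'|$.*

**Proof.** Put $\Pi=UU^T$ and $\Psi_\perp=\Psi-\Pi\Psi\Pi$. The map $\Psi\mapsto\Pi\Psi\Pi$ is an orthogonal projection, and the projected curve is isometric to $\gamma_U$. This gives the derivative bounds and the identity $\|\gamma_U'\|^2=1-\|\Psi_\perp'\|_F^2$.

The matrix $\int(\Psi')^2$ has rank at most $d$, so
$$\int\|\Psi'_\perp\|_F^2\le2\int\|(I-\Pi)\Psi'\|_F^2\le2d\,e(U).$$
Since $\Psi'_\perp$ is $K$-Lipschitz and $L\ge1/K$, a small $c_0$ forces $\sup\|\Psi_\perp'\|_F\le1/(2K)$. The speed and separation bounds follow. The arc length bound follows from $0\le1-\|\gamma_U'\|\le\|\Psi_\perp'\|_F^2$. ∎

**Proof of Proposition 2.** Suppose that $e(U)\le c_0$, and write $\gamma=\gamma_U$. We work on the event that Lemma 2 holds for all $k\in F_4\cup[s+1]$. Choose $C_2$ so that $\varepsilon\le g/2$ and the positions of $F_4$ meet every interval of length $g$. By decreasing $c_0$, we can make $g$ and $\lambda$ as small as needed.

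*Step 1: interpolation.* Fix $k$, put $R=C_3g$, and let $I$ be the smallest interval containing the positions of $\mathcal B_k$. Lemma 4 gives $|I|\le CR$. The set $\mathcal B_k$ includes every feature whose position is within $R/2$ of $t_k$, so its farthest point is at distance at least $cR$. By Taylor's theorem, $e_k$ is within $C(R+\varepsilon/R)$ of $\pm\gamma'(t_k)/\|\gamma'(t_k)\|$.

For large $C_3$ and small $g$, the function $z(t)=\langle\gamma(t),e_k\rangle$ therefore has $|z'|\ge1/4$ on $I$. It follows that $\nu$ points with abscissae $g$ apart exist. It also follows that $\gamma\circ z^{-1}$ has bounded derivatives up to order $\nu$.

Let $p$ be the Taylor polynomial of $\gamma\circ z^{-1}$ at $z(t_k)$, of degree $\nu-1$, and put $\varepsilon'=\varepsilon+g^\nu$. Then
$$\gamma(t)=p(z(t))+O(\varepsilon')\quad(t\in I),\qquad q=p(\langle q,e_k\rangle)+O(\varepsilon')\quad(q\in\mathcal B_k).$$
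The Lagrange basis polynomials are bounded on the range of the abscissae, so the interpolant is within $O(\varepsilon')$ of $p$ there. The endpoints of that range are within $\varepsilon$ of those of $z(I)$.

Each added point can thus be given a position $t\in I$ for which it is within $O(\varepsilon')$ of $\gamma(t)$, and these positions are $O(\varepsilon')$-dense in $I$. The intervals $I$ cover the convex hull of the original positions. For large $C_4$, every point is therefore within $\lambda^2$ of the curve at its position, and the positions meet every subinterval of this hull of length $\lambda/4$.

*Step 2: shortest paths.* We show that the error is $O(\lambda^2)$, as it is for noiseless points [6]. For a point $q_j$ with position $t_j$, let $\sigma_j$ be the arc length of $\gamma$ up to $t_j$, and let $\mathbf t_j$ be the unit tangent there. Put
$$f_j=\sigma_j+\langle q_j-\gamma(t_j),\mathbf t_j\rangle.$$

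If $q_j$ and $q_k$ are adjacent, then $|t_j-t_k|\le C\lambda$. The unit tangent is Lipschitz, and unit vectors satisfy $\langle\mathbf t,\mathbf t_j\rangle=1-\frac12\|\mathbf t-\mathbf t_j\|^2$. Consequently,
$$\langle q_k-q_j,\mathbf t_j\rangle=f_k-f_j+O(\lambda^3),$$
and the component of $q_k-q_j$ orthogonal to $\mathbf t_j$ is $O(\lambda^2)$. Every edge thus has length between $|f_k-f_j|-C\lambda^3$ and $|f_k-f_j|+C\lambda^2$. If $t_k-t_j\ge\lambda/4$, then $f_k-f_j\ge\lambda/10$, and the upper bound improves to $f_k-f_j+C\lambda^3$.

Any two points can be joined by steps whose position increments lie in $[\lambda/4,\lambda/2]$, followed by one step of increment at most $\lambda/2$. Their graph distance is therefore at most $|f_k-f_j|+C\lambda^2$.

For the reverse bound, take a shortest path with the fewest edges. Any two consecutive edges have total length at least $\lambda$, since otherwise one edge could replace them. The path thus has $O(1/\lambda)$ edges, and its length is at least $|f_k-f_j|-C\lambda^2$. With Lemma 4, we obtain
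$$\big|\hat\Delta_{jk}-|t_j-t_k|\big|\le\delta_1:=C(\lambda^2+e(U)),\qquad j,k\in[s+1].$$

*Step 3: regression.* The position $t_a$ is within $2\delta_1$ of the smallest or the largest of $t_1,\dots,t_{s+1}$. Hence $\hat z_k=\pm(t_k-t_a)+O(\delta_1)$, with one sign for all $k$. The weights are invariant under translation and reflection. By Assumption 3, they are Lipschitz in a fixed neighbourhood of the true positions. Clipping cannot increase their error, and the claim follows. ∎

**Proof of Proposition 3.** The hypothesis $\ell h\le c$ makes $n$, $T$ and $N/\ell$ as large as needed. It also gives $\varepsilon\le C\ell h^2\le h/10$.

*Step 1: the pilot estimate.* Put
$$\hat G_0=\frac1{N(n\rho)^2}\sum_{k\in F_1}W_k,\qquad G_0=\frac1N\sum_{k\in F_1}\Psi(t_k)^2.$$
Bounding row sums gives $\|\mathbb EW_k-(P^{(k)})^2\|\le3n\rho^2$.

A row sum of $W_k^2$ counts walks of length four from a given node whose first two edges differ and whose last two edges differ. Such a walk has $j\in\{2,3,4\}$ distinct edges and visits at most $j$ other nodes. Hence $\|\mathbb EW_k^2\|\le C((n\rho)^2+(n\rho)^4)$.

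With high probability all degrees are at most $C(n\rho+\ell)$, and then $\|W_k\|\le C(n\rho+\ell)^2$. Replace $W_k$ by zero if its degree bound fails. Since $(n\rho)^2\ge1/N$, this changes $\mathbb E\hat G_0$ by at most $1/n$. Theorem 1 now gives, with high probability,
$$\|\hat G_0-G_0\|\le\delta_2:=C\Big(\sqrt{\frac\ell N}+\frac{\sqrt{\ell N}}T+\frac{\ell^3N}{T^2}+\frac1n\Big).$$
As $G_0$ has rank at most $d$, every unit $x$ with $U_0^Tx=0$ has $x^TG_0x\le2\delta_2$. The hypotheses make $\delta_2$ smaller than any prescribed constant. Lemma 3, with a small constant $r$, gives $e(U_0)\le c_0$. Thus Lemma 4 applies to $\gamma=\gamma_{U_0}$.

*Step 2: landmarks.* Condition on the first two folds, on the event that Step 1 and Lemma 2 hold for them. Let $\tau_b$ be the position of landmark $b$. By Lemma 4 and (3), the $\tau_b$ are $h/2$ apart and $Ch$-dense. So $M\asymp1/h$, and every interval in $[0,L]$ of length $z\ge Ch$ contains $\asymp z/h$ of them.

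If $\|q-\gamma(t)\|\le\varepsilon$, then
$$|t-\tau_b|/(2K)-2\varepsilon\le\|q-o_b\|\le|t-\tau_b|+2\varepsilon.$$
The normalizing sum of $\pi_b(q)$ therefore lies between two constants. Hence $\pi_b(q)\ge c$ when $|t-\tau_b|\le h$, and always $\pi_b(q)\le Ce^{-|t-\tau_b|/(2Kh)}$. For large $C_1$, Lemma 2, (3) and Chernoff's inequality show that with high probability:

- every half contains at least $m=cNh$ networks;
- every network sent to $b$ satisfies $|t_k-\tau_b|\le r_0:=C\ell h$.

*Step 3: conditioning on the assignment.* For $k\in F_3$, put $E^{(k)}=A^{(k)}-\mathbb EA^{(k)}$. Let $\mathcal E_k$ be the event that
$$\|q_k-\gamma(t_k)\|\le\varepsilon\quad\text{and}\quad\|E^{(k)}\|\le C(\sqrt{n\rho\ell}+\ell).$$
By Lemma 2 and Theorem 1, all these events hold with high probability. Condition on them, and on an assignment with the two properties above. Write $\mathbb E'$ for the conditional expectation.

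The networks remain independent. If $k$ is sent to $b$, its conditional law has the following density with respect to its original law:
$$\frac{\mathbf 1_{\mathcal E_k}\pi_b(q_k)}{\mathbb E[\mathbf 1_{\mathcal E_k}\pi_b(q_k)]}\le2e^{4\varepsilon/h}\le3.$$
Here we used that $\log\pi_b$ is $(2/h)$-Lipschitz and that $\mathbb P(\mathcal E_k)\ge1/2$.

It follows that $\mathbb E'(E^{(k)})^2\preceq3n\rho I$. Also $|\mathbb E'\langle H,E^{(k)}\rangle|\le3\sqrt{2\rho}$ whenever $\|H\|_F=1$, so $\|\mathbb E'E^{(k)}\|_F\le C\sqrt\rho$.

Let $\bar\Psi_b$ be the average of $\Psi(t_k)$ over the first half at landmark $b$. The missing diagonal contributes at most $1/n\le\eta$ in operator norm. We can therefore write
$$X_b=S_b+Z_b,\qquad S_b=\mathbb E'X_b,\qquad\|S_b-\bar\Psi_b\|\le C\eta.$$
Define $\bar\Psi'_b$, $S_b'$ and $Z_b'$ in the same way for the second half.

Each $Z_b$ is an average of at least $m$ independent centered symmetric matrices. Their second moments are at most $3I/(n\rho)$, and their norms are at most $C(\sqrt{n\rho\ell}+\ell)/(n\rho)$. Moreover, $mn\rho=cTh\ge1$. For fixed matrices $B_b$, both variance parameters of $\sum_bB_bZ_b$ are at most $3\sum_b\|B_b\|^2/(mn\rho)$. By Theorem 1, with high probability,
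$$\Big\|\sum_bB_bZ_b\Big\|\le\theta\Big(\sum_b\|B_b\|^2\Big)^{1/2},\qquad\theta=\frac{C\ell^2}{\sqrt{Th}}.\tag{4}$$
The same bound holds for the $Z_b'$.

*Step 4: the signal.* Put $r=C_5r_0$, with $C_5\ge1$ to be chosen, and take the partition of Lemma 3. For a unit vector $x$, define $f=\Psi x$ and
$$Q(x)=\frac1M\sum_b\|f(\tau_b)\|^2,\qquad\mathcal D(x)=\sum_j|I_j|\sup_{I_j}\|f'\|^2.$$
Apply Lemma 3 using, in each interval, the landmark position with the smallest $\|f\|$. This gives
$$r^2\mathcal D(x)\le C\big(Q(x)+r^{2\nu}\big).\tag{5}$$
Next, $\|\bar\Psi_bx-f(\tau_b)\|\le r_0\sup_{|t-\tau_b|\le r_0}\|f'(t)\|$. Each interval contains $O(r/h)$ landmark positions, so
$$\frac1M\sum_b\|\bar\Psi_bx-f(\tau_b)\|^2\le Cr_0^2\mathcal D(x)\le\frac C{C_5^2}\big(Q(x)+r^{2\nu}\big).\tag{6}$$
The constants in (5) and (6) do not depend on $C_5$. Since $\eta\le r^\nu$, we can fix $C_5$ so that
$$\frac1M\sum_b\|S_bx-f(\tau_b)\|^2\le\frac{Q(x)}{100}+Cr^{2\nu},$$
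and likewise for $S'_b$. Any vectors $f,\delta,\delta'$ satisfy
$$|\langle f+\delta,f+\delta'\rangle-\|f\|^2|\le\tfrac14\|f\|^2+\tfrac52(\|\delta\|^2+\|\delta'\|^2).$$
Therefore
$$\Big|\frac1M\sum_b\langle S_bx,S_b'x\rangle-Q(x)\Big|\le\frac{Q(x)}3+Cr^{2\nu}.\tag{7}$$

*Step 5: the noise.* The choice of $h$ gives $T^{-1}\le h^{2\nu+1/2}$, and hence
$$\frac{\theta^2}{\sqrt M}\le\frac{C\ell^4}{T\sqrt h}\le C\ell^4h^{2\nu}\le Cr^{2\nu}.$$
By (4), $\max_b\|Z_b'\|\le\theta$ with high probability. Condition on the second halves and apply (4) with $B_b=Z_b'$. We obtain
$$\Big\|\frac1M\sum_bZ_b'Z_b\Big\|\le\frac{\theta^2}{\sqrt M}\le Cr^{2\nu}.\tag{8}$$

For the cross terms, put $G=M^{-1}\sum_b(\bar\Psi_b^2+\bar\Psi_b'^2)$ and $H=(G+r^{2\nu}I)^{-1/2}$. The matrix $G$ has rank at most $d$, so
$$\sum_b\|HS_b\|^2\le2M\operatorname{tr}(HGH)+CM\eta^2r^{-2\nu}\le CM.$$
By (6), $\|H^{-1}x\|^2\le C(Q(x)+r^{2\nu})$. Apply (4) to the $Z_b'$ with $B_b=HS_b$. Simultaneously for all unit $x$,
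$$\Big|\frac1M\sum_bx^TS_bZ_b'x\Big|\le\frac{C\theta}{\sqrt M}\|H^{-1}x\|\le Cr^\nu\big(Q(x)+r^{2\nu}\big)^{1/2}.\tag{9}$$
The other cross term obeys the same bound.

*Step 6: conclusion.* By (7), (8) and (9), every unit $x$ satisfies
$$|x^T\hat Gx-Q(x)|\le\tfrac12Q(x)+Cr^{2\nu}.$$
The form $Q$ vanishes on the orthogonal complement of the columns of $V$. By the Courant–Fischer theorem, the $(d+1)$-th largest eigenvalue of $\hat G$ is at most $Cr^{2\nu}$. Hence $Q(x)\le Cr^{2\nu}$ for every unit $x$ with $U_1^Tx=0$. Now (5) gives $e(U_1)\le Cr^{2\nu-2}$. ∎

**Proof of Theorem 4.** Clipping makes the risk of Algorithm 2 at most $C$. We may therefore assume that the claimed bound, without its leading constant, is smaller than any prescribed constant. This implies the smallness conditions in Propositions 2 and 3 and in Lemma 3. The responses are independent of the weights and have bounded second moments. Exceptional events thus contribute at most $C(nN)^{-5}\le C\eta$ to the risk.

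(a) Combine Propositions 2 and 3. Since $2\nu-2\ge\nu$,
$$(\ell h)^{2\nu-2}\le C\ell^{4\nu}(\eta+N^{-\nu}+T^{-\kappa}).$$

(b) We use bounded least squares, as in graphon estimation [15]. Consider all tuples $\Theta=(UB_kU^T)_{k\in F_1}$ in which $U$ has $d$ orthonormal columns, the $B_k$ are symmetric, and all entries of each $UB_kU^T$ lie in $[0,1/n]$. These tuples have at most $nd+Nd^2$ bounded parameters. In the norm $\max_k\|\cdot\|_F$, they contain a $(1/n)$-net whose cardinality has logarithm at most $C\mathcal L$, where $\mathcal L=(n+N)\ell$.

For tuples, let $\|\cdot\|_\circ$ and $\langle\cdot,\cdot\rangle_\circ$ be the Euclidean norm and inner product on the off-diagonal entries. Write $A$ and $P$ for the tuples of adjacency and probability matrices in $F_1$. Let $\hat\Theta$ minimize $\|A-n\rho\Theta\|_\circ$ over the net, and let $\hat U$ be its subspace. Let $\Theta^*$ be a net point within $1/n$ of the truth, so that $\|P-n\rho\Theta^*\|_\circ^2\le N\rho^2$.

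Every $H=n\rho(\Theta-\Theta^*)$ has entries bounded by $\rho$. Bernstein's inequality and a union bound over the net give, with high probability,
$$|\langle A-P,H\rangle_\circ|\le C\big(\sqrt{\rho\mathcal L}\,\|H\|_\circ+\rho\mathcal L\big).$$
For the minimizer, $\|H\|_\circ^2\le2\langle A-n\rho\Theta^*,H\rangle_\circ$. These bounds imply $\|n\rho\hat\Theta-P\|_\circ^2\le C\rho\mathcal L$.

The diagonal part of $\hat\Theta_k-\Psi(t_k)$ has operator norm at most $1/n$. For a unit $x$ with $\hat U^Tx=0$, we have $\hat\Theta_kx=0$, and so
$$\frac1N\sum_{k\in F_1}\|\Psi(t_k)x\|^2\le\frac{C\mathcal L}{Nn^2\rho}+\frac2{n^2}\le C\ell(T^{-1}+\eta^2).$$
Apply Lemma 3 with $r=C(\ell(T^{-1}+\eta^2))^{1/(2\nu)}+C\ell/N$. It gives
$$e(\hat U)\le C\ell^{2\nu}(T^{-\kappa_0}+\eta+N^{-\nu}).$$
Proposition 2, applied to $\hat U$, completes the proof. ∎

**Proof of Corollary 1.** Here $T=n^{2-b}$, $\eta=T^{-1/2}$ and $N^{-2}\le\eta$, while $\kappa=4/9$ and $\kappa_0=1/2$. Also $T/\sqrt N=n^{3/2-b}$. The risk bounds follow from Theorems 2 and 4. Finally, $(T\sqrt D)^{-4/9}\le T^{-1/2+o(1)}$ forces $D\ge T^{1/4-o(1)}$. ∎
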